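# The Exact Minimax Error in Estimating the Wasserstein Distance between two Centered Gaussian Distributions from Paired Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well the squared Wasserstein distance between two centered Gaussian laws on $\mathbb R^p$ can be estimated from $n$ jointly Gaussian pairs $(x_i,y_i)$, assuming only that $\mathrm{Cov}(x_i-y_i)\preceq I_p$. The minimax error per dimension is $\frac12(1-n/p)_++o(1)$. When $p/n$ stays away from one from below, it has the exact order $1/\sqrt{np}$, reached by an explicit random matrix estimator.

The estimator of Tiomoko and Couillet assumes independent samples, bounded spectra, and $p<n$. For Gaussian data, the first two assumptions can thus be replaced by a bound on $x_i-y_i$ alone, and the third then marks the exact boundary of consistent estimation.

## I. Introduction

The Wasserstein distance between Gaussian fits is a standard way to compare two data sets in signal processing and machine learning. Its plug-in estimate is biased when the dimension $p$ is comparable to the sample size $n$. Building on Mestre's contour method [2], Tiomoko and Couillet [1] removed this bias for two independent samples whose covariances $C_1,C_2$ have bounded norms and bounded inverses, provided that $p/n\to c<1$. They ended by asking about the role of the condition $c<1$ and about ill-conditioned covariances.

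The undersampled regime was taken up in [3]. Chen, Li, Tian and Zhu [4] obtained the optimal sample complexity when one distribution is known and both covariances have norm at most one. Odunlami [5] built an unbiased estimator from two independent samples of size at least $2p+1$. For spectral statistics of one covariance matrix, Deitmar [6] reached the rate $n^{\varepsilon-1}$ by inverting the Marchenko–Pastur equation.

The guarantees of [1], [4], [5] do not cover dependent samples, and they deteriorate with the size of $C_1,C_2$. Yet data often come in pairs, such as a signal and its reconstruction, or one subject before and after treatment. The difference $x-y$ may then be far smaller than $x$, and the squared distance is at most $\mathbb E\|x-y\|^2$. A useful error bound should be on that smaller scale.

Our main contribution is the minimax error for this problem, with its exact constant. An example shows that each sample missing below $p$ costs $\frac12$ in absolute error, and a new estimator shows that asymptotically nothing else is lost. For $c<1$, this estimator has the rate of [4], with both distributions unknown, any correlation within pairs, and $\|\mathrm{Cov}(x-y)\|$ in place of $\max_a\|C_a\|$.

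The example hides a signal in directions of comparatively small variance. The closest earlier result is the impossibility theorem of Kong and Valiant [7] for ill-conditioned regression, stated for $n$ below a constant multiple of $p$. The upper bound uses Hermitization and linearization (see [8]), and Gaussian integration by parts combined with the Poincaré inequality (see [9]). The new difficulty is that the spectra may occupy arbitrarily many scales, whose errors must not add up.

Section II sets up the model, Section III states and proves the results, and Section IV examines the existing estimators on paired data.

## II. Model and Main Objective

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of a centered Gaussian vector $(x,y)\in\mathbb R^p\times\mathbb R^p$, with $\mathrm{Cov}(x)=C_1$ and $\mathrm{Cov}(y)=C_2$.

**Assumption 1 (Bounded Displacement).** $\mathrm{Cov}(x-y)\preceq I_p$.

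This includes independent $x,y$ with $\|C_a\|\le\frac12$. The squared Wasserstein distance
$$D_W=\operatorname{tr}C_1+\operatorname{tr}C_2-2\operatorname{tr}(C_1^{1/2}C_2C_1^{1/2})^{1/2}$$
lies in $[0,p]$. Our objective is to evaluate
$$\mathcal R(n,p)=\inf_{\hat D}\sup\frac1p\,\mathbb E|\hat D-D_W|,$$
where the supremum runs over all laws satisfying Assumption 1. The constant guess $p/2$ gives $\mathcal R\le\frac12$.

Put $X=n^{-1/2}[x_1,\dots,x_n]$, define $Y$ likewise, and write
$$U=\tfrac12(X+Y)=AZ,\qquad V=\tfrac12(X-Y)=BZ.$$
Here $Z\in\mathbb R^{2p\times n}$ has independent $\mathcal N(0,1/n)$ entries and $\|B\|\le\frac12$. For $\epsilon\in\{0,1\}$, let
$$Q_\epsilon=(A+\epsilon B)^{\mathsf T}(A-\epsilon B),\qquad H_\epsilon=Z^{\mathsf T}Q_\epsilon Z.$$
Both $H_0=U^{\mathsf T}U$ and $H_1=X^{\mathsf T}Y$ are observed.

With $\sigma_j$ denoting the $j$-th largest singular value, set $\lambda_j=\sigma_j(Q_0)$ and $\mu_j=\sigma_j(Q_1)$ for $j\le p$. The $\mu_j^2$ are the eigenvalues of $C_1C_2$. Let
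$$\nu(\tau)=\frac{\tau^2}{1+\tau^2},\qquad N_\epsilon(t)=\sum_j\nu(t\sigma_j(Q_\epsilon)).$$
Since $\int_0^\infty\nu(t\sigma)t^{-2}dt=\pi\sigma/2$,
$$D_W=2\|B\|_F^2-2\sum_j(\mu_j-\lambda_j)=2\|B\|_F^2-\frac4\pi\int_0^\infty\frac{N_1(t)-N_0(t)}{t^2}\,dt.\tag{1}$$

To estimate $N_\epsilon$, we extend the Stieltjes transform to a real, possibly nonsymmetric, $n\times n$ matrix $H$. For $w=z+i\eta$ with $\eta>0$, set
$$m_H(w)=\frac1n\operatorname{tr}\Big[(H-z+i\eta)\big((H-z)^{\mathsf T}(H-z)+\eta^2\big)^{-1}\Big].$$
Note that $m_{H^{\mathsf T}}=m_H$. Let $w_H(t)$ be the continuous solution of
$$m_{tH}(w_H(t))=i,\qquad w_H(0)=i,$$
on the maximal interval where it exists with invertible real Jacobian in $w$. It is unique by the implicit function theorem. Define
$$\hat N_\epsilon(t)=n\big(1-\operatorname{Im}w_{H_\epsilon}(t)\big)$$
on that interval, and $\hat N_\epsilon(t)=n$ beyond it.

## III. Main results

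We begin with a limit that applies to every estimator.

**Theorem 1.** *For all $n,p\ge1$,*
$$\mathcal R(n,p)\ge\max\Big\{\frac12\Big(1-\frac np\Big)_+,\ \frac1{10\sqrt{np}}\Big\}.$$

*Proof.* Suppose that $k=p-n\ge1$. Draw a parameter $\Gamma\in\mathbb R^{k\times n}$ with independent standard Gaussian entries. For $L>0$ and independent standard Gaussian vectors $g\in\mathbb R^n$ and $h,h'\in\mathbb R^k$, let
$$x=(L^3g,\ L^2\Gamma g+Lh),\qquad y=\begin{cases}x+(0,h')&\text{in model }0,\\ x+(0,h)&\text{in model }1.\end{cases}$$
For each $\Gamma$, both models satisfy Assumption 1 and have $D_W\le k$. Let $L\to\infty$.

In model 0, $C_2=C_1+\operatorname{diag}(0,I_k)$ and $\sigma_{\min}(C_1)\to\infty$. Hence
$$D_W\le\|C_2^{1/2}-C_1^{1/2}\|_F^2\le\frac{k}{4\sigma_{\min}(C_1)}\to0.$$
In model 1, the linear map $(x',x'')\mapsto x''-\Gamma x'/L$ has norm tending to one. It sends $x$ to $Lh$ and $y$ to $(L+1)h$, whose laws are at squared distance $k$. Hence $D_W\to k$.

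Write $\mathbf g,\mathbf h,\mathbf h'$ for the matrices formed by the $n$ copies. The data are in known bijection with $(\mathbf g,\Gamma\mathbf g+\mathbf h/L,\mathbf h')$ in model 0, and with $(\mathbf g,\Gamma\mathbf g+\mathbf h/L,\mathbf h)$ in model 1. The square matrix $\mathbf g$ is almost surely invertible, so $\Gamma\mathbf g$ has a density given $(\mathbf g,\mathbf h,\mathbf h')$. Both triples therefore converge in total variation to the law of $(\mathbf g,\Gamma\mathbf g,\mathbf h)$. As $|\hat D|+|\hat D-k|\ge k$, the two Bayes risks of any estimator sum to at least $k-o(1)$. This proves the first bound.

For the second, take $y=0$ and $x\sim\mathcal N(0,aI_p)$ with $a\in\{1,\,1-1/(4\sqrt{np})\}$, so that $D_W/p=a$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/32$, so their total variation distance is at most $1/8$. The risk is then at least $\frac12\cdot\frac78\cdot\frac1{4\sqrt{np}}$. ∎

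Formula (1) suggests the estimates
$$\hat D_T=2\|V\|_F^2-\frac4\pi\int_0^T\frac{\hat N_1(t)-\hat N_0(t)}{t^2}\,dt,\qquad 0<T\le\infty,$$
with $\hat D_T=0$ if the integral does not converge absolutely.

**Theorem 2.** *Let $0<\delta<1$ and $p\le(1-\delta)n$. Under Assumption 1, the projection $\hat D$ of $\hat D_\infty$ onto $[0,p]$ satisfies*
$$\frac1p\,\mathbb E|\hat D-D_W|\le\frac{K_\delta}{\sqrt{np}},$$
*where $K_\delta$ depends on $\delta$ only.*

The covariances may be singular or arbitrarily large. In the latter case each of the three traces in $D_W$ is estimated with an arbitrarily large error, and the theorem says that these errors cancel.

*Proof.* Steps 1–4 assume only $p\le n/\delta$, so that they can be reused for Theorem 3. Constants $K$ depend only on $\delta$, and only boundedly many derivatives and moments are used. We may assume $n\ge K$, since the claim is trivial otherwise.

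Write
$$\operatorname{dil}(M)=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix},\qquad [w]=\begin{pmatrix}i\eta&z\\z&i\eta\end{pmatrix}.$$
Then $[w]^{-1}=[1/w]$, $\|[w]\|=|w|$ and $[w_1][w_2][w_3]=[w_1w_2w_3]$. A $2\times2$ matrix acts blockwise on $2\times2$ block matrices, and $\langle M\rangle$ denotes the $2\times2$ matrix of block traces of $M$, divided by $n$. Direct inversion gives
$$\langle(\operatorname{dil}(H)-[w])^{-1}\rangle=[m_H(w)].\tag{2}$$

**Step 1: a bounded parametrization.** Let $\Phi$ be the set of nonincreasing $\varphi\in[0,\pi/2]^p$ such that $\sum_j\nu(\tan^2\varphi_j)\le(1-\delta/2)n$. Fix $O_1,O_2\in\mathbb R^{p\times2p}$ with orthonormal rows. For $\varphi\in\Phi$ and $|\theta|\le1$, put $\alpha=\operatorname{diag}(\sin\varphi_j)$, $\beta=\operatorname{diag}(\cos\varphi_j)$ and
$$F_1=\alpha O_1+\theta\beta B,\qquad F_2=\alpha O_2-\theta\beta B.$$
With $F=\operatorname{diag}(F_1,F_2)$, $\mathcal Z=\operatorname{diag}(Z,Z)$ and $\mathcal D=\operatorname{dil}(\beta^2)$, define
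$$G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}=\begin{pmatrix}-\mathcal D&F\mathcal Z\\\mathcal Z^{\mathsf T}F^{\mathsf T}&-[w]\end{pmatrix}^{-1}.$$
We compute with $\beta$ invertible and extend by continuity. By (2) and the Schur complement formula,
$$\langle G_{22}\rangle=[\hat s],\qquad \hat s=m_{Z^{\mathsf T}QZ}(w),\qquad Q=F_1^{\mathsf T}\beta^{-2}F_2.$$

We use this family along two curves $t\mapsto\varphi(t)$.

- **(A)** Rotate $\mathbb R^p$ so that $A=\operatorname{diag}(\sqrt{\lambda_j})\,O$, where $O$ has orthonormal rows. Take $O_1=O_2=O$ and $\tan^2\varphi_j=t\lambda_j$, for as long as $N_0(t)\le(1-\delta)n$. Then $\theta=\epsilon\sqrt t$ gives $Q=tQ_\epsilon$.
- **(B)** Write $Q_1=O_1^{\mathsf T}\operatorname{diag}(\mu_j)O_2$. Take $\tan^2\varphi_j=t\mu_j$, for as long as $N_1(t)\le(1-\delta)n$. Then $\theta=0$ gives $Q=tQ_1$.

We now bound $G$ for $w$ in a compact subset of the upper half-plane $\mathbb C_+$. Let $J=\{j\le(1-\delta/4)n:\varphi_j\ge\pi/4\}$. Outside $J$, the definition of $\Phi$ gives $\cos\varphi_j\ge1/K$. The submatrix $F_a^J$ of rows in $J$ has $\sigma_{\min}\ge1/3$. Splitting $f\in\mathbb C^{2p}$ according to $J$ gives
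$$\|f\|\le K\kappa\big(\|\mathcal Df\|+\|\mathcal Z^{\mathsf T}F^{\mathsf T}f\|\big),\qquad \kappa=(1+\|Z\|)\Big(1+\max_a\sigma_{\min}(F_a^JZ)^{-1}\Big).$$
If $h=(f,g)=Gh'$, the two block rows yield $\|h\|\le K\kappa^2(\|h'\|+\|g\|)$. The imaginary part of $h^*h'$ yields $\eta\|g\|^2\le\|h\|\|h'\|$. Hence $\|G\|\le K\kappa^4$.

A $k\times n$ matrix with independent $\mathcal N(0,1/n)$ entries and $k\le n-4$ satisfies [12, Section 10]
$$\mathbb P\Big(\sigma_{\min}^{-1}\ge\frac{enu}{n-k+1}\Big)\le u^{-(n-k)},\qquad u\ge1.\tag{3}$$
So $\|G\|$ has bounded moments at every parameter value.

Moreover, on an event $\Omega_0$ of probability at least $1-Ke^{-n/K}$, we have $\|Z\|\le K$, and the rows $j\le(1-\delta/4)n$ of each $O_aZ$ form a matrix with $\sigma_{\min}\ge1/K$. On $\Omega_0$, therefore, $\|G\|\le K$ simultaneously for all $\varphi\in\Phi$ and $|\theta|\le\rho$, where $\rho=\rho(\delta)$ is small.

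Call a function of $\varphi$ and of boundedly many other variables *regular* if
$$|\partial^\gamma f|\le K,\qquad|\partial_{\varphi_j}\partial^\gamma f|\le K/n,$$
for the derivatives $\partial^\gamma$ in the other variables, including order zero. By the chain rule, regularity is preserved by products, compositions and uniformly nondegenerate implicit functions. The $\varphi_j$-derivatives of $F$ and $\mathcal D$ have bounded rank and norm. Thus $\hat s$ is regular on $\Omega_0$, and its mean $s_*=\mathbb E\hat s$ is regular.

**Step 2: the deterministic equivalent.** For $s$ in a compact subset of $\mathbb C_+$, let
$$M(s)=F^{\mathsf T}(\mathcal D+F[s]F^{\mathsf T})^{-1}F.$$
The inverse is bounded by the argument just used. Indeed $\|f\|\le K(\|\mathcal Df\|+\|F^{\mathsf T}f\|)$, and the quadratic form of $\mathcal D+F[s]F^{\mathsf T}$ has imaginary part $\operatorname{Im}s\,\|F^{\mathsf T}f\|^2$.

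Since $M(s)=[s]^{-1}-[s]^{-1}(\operatorname{dil}(Q)+[s]^{-1})^{-1}[s]^{-1}$, formula (2) allows us to define a regular scalar function $\Psi=\Psi_{\varphi,\theta}$ by
$$[\Psi(s)]=-[s]^{-1}+\langle M(s)\rangle.$$
For symmetric $Q$, it is $\Psi(s)=-1/s+\frac1n\operatorname{tr}Q(1+sQ)^{-1}$. For every $Q$, taking $[i]=iI_2$ gives
$$\operatorname{Im}\Psi(i)=1-\frac1n\sum_j\nu(\sigma_j(Q)).\tag{4}$$

The resolvent identity gives
$$\langle MM^*\rangle=\langle M^*M\rangle=\Big(\frac1{|s|^2}-\frac{\operatorname{Im}\Psi(s)}{\operatorname{Im}s}\Big)I_2,$$
$$[\Psi(s_1)-\Psi(s_2)]=\Big[\frac{s_1-s_2}{s_1s_2}\Big]-\big\langle M(s_1)[s_1-s_2]M(s_2)\big\rangle.$$
Applying Cauchy–Schwarz to the last term, we obtain
$$|\Psi(s_1)-\Psi(s_2)|\ge|s_1-s_2|/K\quad\text{whenever }\operatorname{Im}\Psi(s_1),\operatorname{Im}\Psi(s_2)\ge\delta/8.\tag{5}$$

Let $w_0=\Psi_{\varphi,0}(i)$, so that $\operatorname{Im}w_0\ge\delta/2$. Decrease $\rho$ if needed. By (5) and the inverse function theorem, $\Psi$ has a regular inverse $s(\varphi,\theta,w)$ for $|\theta|\le\rho$ and $|w-w_0|\le2\rho$. From now on $|\theta|\le\rho$, $|w-w_0|\le\rho$, and $\varphi$-derivatives are taken at fixed $w-w_0$.

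**Step 3: comparison of $\hat s$ with $s$.** We show that $\Delta=n(\hat s-s)$ satisfies
$$\|\partial^\gamma\Delta\|_{L^2}\le K\sqrt{\frac pn},\qquad\|\partial_{\varphi_j}\partial^\gamma\Delta\|_{L^2}\le\frac K{\sqrt n},\qquad|\mathbb E\,\partial_{\varphi_j}\partial^\gamma\Delta|\le\frac Kn.\tag{6}$$

Consider the trace of a product of blocks of $G$, copies of $Z$ or $Z^{\mathsf T}$, and bounded deterministic matrices. Its $Z$-gradient is a $2p\times n$ matrix whose operator norm has bounded moments. The Poincaré inequality $\operatorname{Var}f\le\frac1n\mathbb E\|\nabla_Zf\|_F^2$ thus bounds its variance by $Kp/n$. If one factor has bounded rank, so does the gradient, and the bound becomes $K/n$. It therefore suffices to prove that $n(s_*-s)$ is regular, with all its $\partial^\gamma$-derivatives $O(p/n)$.

First, $s_*$ stays in a compact subset of $\mathbb C_+$. Indeed $|\hat s|\le1/\eta$. Also, $Z^{\mathsf T}QZ$ is the sum of a matrix of rank at most $(1-\delta/4)n$ and a matrix of norm at most $K\|Z\|^2$, which gives $\operatorname{Im}s_*\ge1/K$.

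Let $T=G_{12}\mathcal Z^{\mathsf T}$. The second block column of $G^{-1}G=I$ gives
$$\mathcal DT=F\mathcal ZG_{22}\mathcal Z^{\mathsf T},\qquad\langle F^{\mathsf T}T\rangle=I_2+[w][\hat s].$$
Gaussian integration by parts in the leftmost $\mathcal Z$ gives
$$\mathbb E\,\mathcal ZG_{22}\mathcal Z^{\mathsf T}=[s_*]\,(I-F^{\mathsf T}\mathbb ET)-\Xi,$$
$$\Xi=\mathbb E\big([\hat s-s_*]F^{\mathsf T}T\big)+\frac1n\mathbb E\big((G_{21}F)^\sharp G_{22}\mathcal Z^{\mathsf T}\big),$$
where $\sharp$ transposes each of the four blocks in place. Hence $F^{\mathsf T}\mathbb ET=M(s_*)([s_*]-\Xi)$, and $\varepsilon=\Psi(s_*)-w$ satisfies
$$[\varepsilon]=\langle M(s_*)\Xi\rangle[s_*]^{-1}.$$

The first part of $\Xi$ contributes to $n\varepsilon$ terms equal to $n$ times a covariance of two normalized traces, with regular coefficients. These terms and their derivatives, including those in $\varphi_j$, are $O(p/n^2)$. The second part contributes expected normalized traces of products of rank $O(p)$, in which a $\varphi_j$-derivative produces a factor of bounded rank or a factor $O(1/n)$. So $n\varepsilon$ is regular, with $\partial^\gamma$-derivatives $O(p/n)$.

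By (5), $s_*=s(w+\varepsilon)$. Thus $n(s_*-s)=\int_0^1D_ws(w+u\varepsilon)\,n\varepsilon\,du$ has the same properties, which proves (6).

**Step 4: inversion and expansion in $\theta$.** Let $\|\Delta\|_\circ$ be the $C^5$ norm of $\Delta$ in $(\theta,w)$. By (6) and Sobolev embedding in three variables, $\mathbb E\|\Delta\|_\circ^2\le Kp/n$ for each $\varphi$.

The curves (A) and (B) have $\ell^1$-length at most $\pi p/2$, and $\Delta/n$ is regular on $\Omega_0$. Fix a small $\rho'=\rho'(\delta)$. Chebyshev's inequality at boundedly many points of the curves gives an event $\Omega\subset\Omega_0$, with $\mathbb P(\Omega^c)\le K/n^2$, on which $\|\Delta\|_\circ\le\rho'n$ along both curves.

Choose $t_0\le\rho^2$ such that $|\Psi(i)-w_0|\le\rho/2$ for $\theta^2\le t_0$. On $\Omega$, the equation $\hat s=i$ is equivalent to
$$w=\Psi\big(i-\Delta(\theta,w)/n\big).$$
The right side is a contraction of the disc $|w-w_0|\le\rho$. Its fixed point $\hat w$ is continuous in $(t,\theta)$, has invertible Jacobian $D_w\hat s$, and equals $i$ at $t=\theta=0$. It therefore coincides with the branch $w_{H_\epsilon}(t)$ in cases (A) and (B).

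By (4), the error in $\hat N_\epsilon$ is $e(\theta)=-n\operatorname{Im}(\hat w-\Psi(i))$. Differentiating the fixed-point equation gives $|\partial_\theta^ke|\le K\|\Delta\|_\circ$ for $0\le k\le4$. In particular, whenever $N_\epsilon(t)\le(1-\delta)n$,
$$\mathbb E\,1_\Omega|\hat N_\epsilon(t)-N_\epsilon(t)|\le K\sqrt{p/n},\qquad|\hat N_\epsilon(t)-N_\epsilon(t)|\le\delta n/2\ \text{ on }\Omega.\tag{7}$$

Small values of $t$ require more, and we now work in case (A). Changing the sign of $\theta$ transposes $Q$, so $\hat s,\Psi,s$ and $e$ are even in $\theta$. Write $f^{(2)}=\frac12\partial_\theta^2f|_{\theta=0}$. For $t\le t_0$,
$$\mathcal E(t):=(\hat N_1-\hat N_0-N_1+N_0)(t)=e(\sqrt t)-e(0)=t\,e^{(2)}+O(t^2\|\Delta\|_\circ).$$
At $\theta=0$, both $\hat s$ and $s$ are holomorphic in $w$. Implicit differentiation gives
$$e^{(2)}=n\operatorname{Im}\Big(\frac{\hat s^{(2)}}{\partial_w\hat s}\big(\hat w|_{\theta=0}\big)-\frac{s^{(2)}}{\partial_ws}(w_0)\Big).$$
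This expression is affine in $\hat s^{(2)}$, so every second-order term of its expansion in $\Delta$ contains a factor from $\Delta|_{\theta=0}$. Thus
$$e^{(2)}=\chi+O\Big(\frac1n\|\Delta\|_\circ\,\big\|\Delta|_{\theta=0}\big\|_{C^2}\Big),\qquad\chi=\operatorname{Im}\big(a_0\Delta^{(2)}+a_1\Delta+a_2\partial_w\Delta\big)\Big|_{\theta=0,\,w=w_0}.$$
The coefficients $a_0,a_1,a_2$ are deterministic and regular on $\Phi$, and $a_0=\Psi_{\varphi,0}'(i)$.

Consider a *corner* of $\Phi$, where the first $k$ angles equal $\pi/2$ and the others vanish. There, $\hat s$ and $\Psi$ are the limits as $\tau\to\infty$ of those for the symmetric matrix $Q=\tau O_{\le k}^{\mathsf T}O_{\le k}-\theta^2B_{>k}^{\mathsf T}B_{>k}$, where the subscripts select rows. Exactly $k$ eigenvalues of $Q$, and of $Z^{\mathsf T}QZ$, diverge. The others tend to real multiples of $\theta^2$. Hence, for some real $\hat b,b$,
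$$\hat s=-\frac{1-k/n}{w}+\frac{\hat b\,\theta^2}{w^2}+O(\theta^4),\qquad\Psi(s)=-\frac{1-k/n}s-b\,\theta^2+O(\theta^4).$$
It follows that $\Delta|_{\theta=0}$, $\operatorname{Re}w_0$, $\operatorname{Im}a_0$ and $\operatorname{Im}\Delta^{(2)}(w_0)$ vanish at corners. Therefore $\chi$ vanishes there too.

Let $d_t=\sum_j\min(\varphi_j(t),\pi/2-\varphi_j(t))$ be the $\ell^1$-distance to the nearest corner of the cube. Its $j$-th term is at most $\min((t\lambda_j)^{1/2},(t\lambda_j)^{-1/2})$, so
$$\int_0^\infty d_t\,\frac{dt}t\le4p.\tag{8}$$
If $d_t\le\delta n/4$, the segment to that corner lies in $\Phi$, because $\nu(\tan^2\cdot)$ is 2-Lipschitz. Integrate (6) and the regularity bounds along this segment. Writing $\chi_t=\chi(\varphi(t))$, we obtain $\|\Delta|_{\theta=0}\|_{C^2}\le Kd_t$ on $\Omega$, and
$$|\operatorname{Re}w_0|+|\operatorname{Im}a_0|+|\mathbb E\chi_t|\le\frac{Kd_t}n,\qquad\|\chi_t\|_{L^2}\le\frac{Kd_t}{\sqrt n}.\tag{9}$$
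If $d_t>\delta n/4$, these bounds follow directly from (6) and regularity. Consequently, for $t\le t_0$ with $N_0(t)\le(1-\delta)n$,
$$\mathbb E\,1_\Omega|\mathcal E(t)-t\chi_t|\le K\sqrt{p/n}\,\big(t^2+t\,d_t/n\big).\tag{10}$$

**Step 5: summation over scales.** Assume now that $p\le(1-\delta)n$, so that (A) and (B) cover all $t$. We claim that
$$\operatorname{Var}\int_0^{t_0}\chi_t\,\frac{dt}t\le\frac{Kp}n.\tag{11}$$
By (8) and (9), it suffices to prove this uniformly over intervals $[t',t_0]$ with $t'>0$.

We first make $\chi_t$ explicit. We have $n\hat s=(-\partial_z+i\partial_\eta)\ell$, where $\ell=\frac12\log|\det(\operatorname{dil}(Z^{\mathsf T}QZ)-[w])|$. Here $Z^{\mathsf T}QZ=S+\theta W$, with
$$S=tU^{\mathsf T}U-\theta^2V^{\mathsf T}V,\qquad W=\sqrt t\,(V^{\mathsf T}U-U^{\mathsf T}V).$$
In the block basis $(1,\pm1)/\sqrt2$, the matrix in the determinant becomes
$$\begin{pmatrix}S-w&-\theta W\\\theta W&-(S-\bar w)\end{pmatrix}.$$
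With $R=(tU^{\mathsf T}U-w)^{-1}$, this gives $\ell^{(2)}=\frac12\operatorname{tr}(RW\bar RW^{\mathsf T})-\operatorname{Re}\operatorname{tr}(RV^{\mathsf T}V)$.

Put $\mathcal U=\operatorname{dil}(U)$, $\mathcal V=\left(\begin{smallmatrix}0&V\\0&0\end{smallmatrix}\right)$, $r(u)=(tu^2-w)^{-1}$ and $q(u)=\sqrt t\,u\,r(u)$. Expanding $W$ and using $tURU^{\mathsf T}=I+w(tUU^{\mathsf T}-w)^{-1}$, we find
$$\ell^{(2)}=\operatorname{tr}\big(\mathcal V\,(\operatorname{Re}r)\,\mathcal V^{\mathsf T}\operatorname{Re}(wr)\big)+\operatorname{tr}\big(\mathcal V\,(\operatorname{Im}r)\,\mathcal V^{\mathsf T}\operatorname{Im}(wr)\big)-\operatorname{tr}\big(q\,\mathcal V^{\mathsf T}\bar q\,\mathcal V^{\mathsf T}\big),$$
where all functions are evaluated at $\mathcal U$.

Now $\operatorname{Re}r=|q|^2-z|r|^2$ and $\operatorname{Im}(wr)=\eta|q|^2$. The function $q$ and its $w$-derivative are bounded by $K\omega_t$, where
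$$\omega_t(u)=\frac{\sqrt t\,|u|}{1+tu^2},\qquad\int_0^\infty\omega_t(u)\frac{dt}t\le\pi.$$
Also $\operatorname{Im}(a_0n\hat s^{(2)})=\operatorname{Re}a_0\,\partial_\eta\ell^{(2)}-\operatorname{Im}a_0\,\partial_z\ell^{(2)}$. Every term of this expression thus contains a factor bounded by $K\omega_t$, a factor $z=\operatorname{Re}w_0$, or a factor $\operatorname{Im}a_0$.

By (9), up to a deterministic constant, $\chi_t$ is therefore a sum of boundedly many terms of the forms
$$\operatorname{tr}g_t(\mathcal U)\qquad\text{and}\qquad\operatorname{tr}\big(f_t(\mathcal U)\mathcal V_1g_t(\mathcal U)\mathcal V_2\big),\quad\mathcal V_1,\mathcal V_2\in\{\mathcal V,\mathcal V^{\mathsf T}\},$$
with deterministic functions satisfying
$$|f_t|\le K\Big(\omega_t+\frac{d_t}n\Big),\qquad|g_t|\le K,\qquad|f_t'(u)|+|g_t'(u)|\le\frac{K\sqrt t}{1+tu^2}.$$
In particular, by (8),
$$\sup_{u,v}\int|f_t(u)g_t(v)|\,\frac{dt}t\le K.\tag{12}$$

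We differentiate the integrated terms in a direction $\dot Z$, working in an eigenbasis $(\mathbf e_k)$ of $\mathcal U$ with eigenvalues $u_k$. By (12), the variation of $V$ contributes at most $K\|V\|_F\|\dot Z\|_F$.

Since $OZ$ has full row rank, $\dot U=U\Theta$ with $\Theta=(OZ)^+O\dot Z$. Hence $\dot{\mathcal U}_{kl}=(|u_k|+|u_l|)E_{kl}$, where $E$ does not depend on $t$ and $\|E\|_F\le2\|\dot Z\|_F/\sigma_{\min}(OZ)$.

For $h\in\{f_t,g_t\}$, the variation of $h(\mathcal U)$ has entries $\dot{\mathcal U}_{kl}$ times the divided difference of $h$ at $u_k,u_l$ [11, Section V.3]. Because $|u|+|v|=|u-v|+2\min(|u|,|v|)1_{uv>0}$, these entries equal
$$E_{kl}\Big\{\operatorname{sgn}(u_k-u_l)\big(h(u_k)-h(u_l)\big)+O\big(\omega_t(u_k)+\omega_t(u_l)\big)\Big\}.$$
At most $2p$ of the $u_k$ are nonzero, so the terms $\operatorname{tr}g_t(\mathcal U)$ contribute at most $K\sqrt p\,\|E\|_F$.

For the other terms, let $\{h,\tilde h\}=\{f_t,g_t\}$. The coefficient of $E_{kl}$ is bounded by a sum of expressions
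$$\Big|\int h(u_k)\big(\mathcal V_1\tilde h(\mathcal U)\mathcal V_2\big)_{lk}\frac{dt}t\Big|,\qquad K\int\omega_t(u_k)\big|\big(\mathcal V_1\tilde h(\mathcal U)\mathcal V_2\big)_{lk}\big|\frac{dt}t,$$
and of their analogues with $u_l$ in place of $u_k$ or with $\mathcal V_1,\mathcal V_2$ exchanged. For fixed $k$, each displayed expression has $\ell^2$-norm in $l$ at most $K\|V\|\,\|\mathcal V_2\mathbf e_k\|$. For the first, this holds because $\int h(u_k)\tilde h(\mathcal U)\,dt/t$ has bounded norm by (12). For the second, it is Minkowski's inequality. The analogues are treated symmetrically.

The matrix of coefficients thus has Frobenius norm at most $K\|V\|\|V\|_F$. Altogether,
$$\Big\|\nabla_Z\int\chi_t\frac{dt}t\Big\|_F\le K\sqrt p\,(1+\|Z\|^2)\big(1+\sigma_{\min}(OZ)^{-1}\big).$$
The Poincaré inequality and (3) now give (11).

To conclude, on $\Omega$ we have
$$\hat D_\infty-D_W=2(\|V\|_F^2-\|B\|_F^2)-\frac4\pi\int_0^\infty\mathcal E(t)\frac{dt}{t^2},$$
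where the integral converges absolutely almost surely by (7)–(10). The first term is centered with variance at most $p/n$. The range $t\ge t_0$ contributes at most $K\sqrt{p/n}$ to the mean absolute error by (7), and the range $t\le t_0$ contributes at most $K\sqrt{p/n}$ by (8)–(11). After projection onto $[0,p]$, the event $\Omega^c$ contributes at most $Kp/n^2$. ∎

When $p>n$, the analysis above stops as $N_0(t)$ approaches $n$. The next result shows that the error made by cutting the integral there matches Theorem 1, constant included.

**Theorem 3.** *As $p\to\infty$,*
$$\sup_{n\ge1}\Big|\mathcal R(n,p)-\frac12\Big(1-\frac np\Big)_+\Big|\to0.$$

*Proof.* Only the upper bound remains. Fix $\delta<1/4$. For $n<\delta p$, the constant guess is within $\delta$ of the claimed value. For $n>2p$, Theorem 2 applies. So let $\delta p\le n\le2p$.

We first bound the truncation error. The inequality $2\sigma_j(M^{\mathsf T}N)\le\sigma_j(MM^{\mathsf T}+NN^{\mathsf T})$ of [10] gives $\mu_j\le\sigma_j(AA^{\mathsf T}+BB^{\mathsf T})$. By the Fan–Hoffman inequality [11, Section III.5], $\mu_j$ is at least the $j$-th largest eigenvalue of the symmetric part $A^{\mathsf T}A-B^{\mathsf T}B$ of $Q_1$. Weyl's inequality then yields
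$$|\mu_j-\lambda_j|\le\tfrac14.\tag{13}$$

Let $D_T$ be the right side of (1) with the integral stopped at $T$. Then
$$D_W-D_T=-2\sum_j\big(\psi_T(\mu_j)-\psi_T(\lambda_j)\big),\qquad\psi_T(\sigma)=\frac2\pi\,\sigma\operatorname{arccot}(T\sigma).$$
Writing $T\sigma=\cot\vartheta$, we have
$$0\le\psi_T'(\sigma)=\frac2\pi(\vartheta-\sin\vartheta\cos\vartheta)\le\sin^2\vartheta=1-\nu(T\sigma).$$
The upper inequality holds because the difference of its two sides vanishes at $0$ and $\pi/2$, and first increases, then decreases. As $\nu$ is 1-Lipschitz, (13) gives
$$|D_W-D_T|\le\tfrac12\big(p-N_0(T)\big)+\tfrac18pT.\tag{14}$$

Put $t_1=\min(t_0,\delta^2)$ and stop at
$$\hat T=\min\big(t_1,\ \inf\{t:\hat N_0(t)\ge(1-3\delta)n\}\big).$$
On $\Omega$, (7) gives $N_0(\hat T)\le(1-2\delta)n$. Integrating $|\mathcal E(t)|/t^2$ over the deterministic set $\{t\le t_1:N_0(t)\le(1-\delta)n\}$ and using (8)–(10), we get
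$$\mathbb E\,1_\Omega|\hat D_{\hat T}-D_{\hat T}|\le K\sqrt p.$$

If $\hat T<t_1$, output $\hat D_{\hat T}$. On $\Omega$ we then have $N_0(\hat T)\ge(1-4\delta)n$, so (14) is at most $\frac12(p-n)_++5\delta p$.

If $\hat T=t_1$, the remaining integral can itself be estimated. On $\Omega$, (13) shows that both $N_0(t_1)$ and $N_1(t_1)$ are at most $(1-\delta)n$. Consider the closed span in $C[0,\infty]$ of the functions $\sigma\mapsto\nu(t\sigma)$, $0<t\le t_1$. Since $t\partial_t\nu=2\nu(1-\nu)$, repeated differentiation shows that it contains every positive power of $\nu(t_1\sigma)$. By the Weierstrass theorem it contains $\psi_{t_1}$, which is continuous on $[0,\infty]$ and vanishes at $0$.

Choose a finite sum $\sum_lb_l\nu(\tau_l\sigma)$ with $\tau_l\le t_1$, depending only on $\delta$, that is uniformly within $\delta$ of $\psi_{t_1}$. Output
$$\hat D_{t_1}-2\sum_lb_l\big(\hat N_1(\tau_l)-\hat N_0(\tau_l)\big).$$
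The approximation costs at most $4\delta p$. By (7), the additional random error has mean at most $K$ on $\Omega$.

After projection onto $[0,p]$, this estimator shows that
$$\mathcal R(n,p)\le\tfrac12(1-n/p)_++5\delta+K/\sqrt p.$$
Let $p\to\infty$ and then $\delta\to0$. ∎

In the asymptotic regime of [1], the three theorems read as follows.

**Corollary 1 (Threshold for Consistency).** *Let $p\to\infty$ with $p/n\to c\in(0,\infty)$. Then $\mathcal R(n,p)\to\frac12(1-1/c)_+$. A uniformly consistent estimate of $D_W/p$ exists if and only if $c\le1$. For $c<1$, the minimax error has exact order $1/p$.*

**Remark 1 (Unknown Scale).** The estimate $\hat D_\infty$ has no tuning parameter and is homogeneous of degree two in the data. So for $p\le(1-\delta)n$ and any centered Gaussian pair, the proof of Theorem 2 gives
$$\mathbb E\,1_\Omega|\hat D_\infty-D_W|\le K_\delta\,\|\mathrm{Cov}(x-y)\|\sqrt{p/n},\qquad\mathbb P(\Omega^c)\le K_\delta/n^2.$$

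## IV. Examples and Applications

An estimator designed for independent samples can be run on paired data directly, or after splitting the sample. Neither approach gives Theorem 2.

### A. Ignoring the pairing

Take $x\sim\mathcal N(0,I_p)$, $y=2x$ and $p/n\to c\in(0,1)$. Then $D_W/p=1$, and every assumption of [1] holds except independence. Let $\hat C_1=XX^{\mathsf T}$ and $\hat C_2=YY^{\mathsf T}$, let $\hat\mu_j^2$ be the eigenvalues of $\hat C_1\hat C_2$, and put $\tilde N(t)=\sum_j\nu(t\hat\mu_j)$.

For equal sample sizes, [1, Theorem 2] estimates $\sum_j\mu_j$ by $2n\sum_j(\hat\mu_j-\sqrt{\xi_j})$, where the $\xi_j$ are the eigenvalues of $\operatorname{diag}(\hat\mu_j^2)-\hat\mu\hat\mu^{\mathsf T}/n$. By the rank-one determinant formula and the identity $\int_0^\infty\log(1+t^2\sigma^2)t^{-2}dt=\pi\sigma$, this equals
$$-\frac{2n}\pi\int_0^\infty\log\Big(1-\frac{\tilde N(t)}n\Big)\frac{dt}{t^2}\ \ge\ \sum_j\hat\mu_j+\frac{p^2}{4n}\min_j\hat\mu_j.$$
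The inequality uses $-\log(1-u)\ge u+u^2/2$.

Here the $\hat\mu_j$ are twice the eigenvalues of $\hat C_1$, so $\min_j\hat\mu_j\to2(1-\sqrt c)^2$. The resulting estimate of $D_W/p$ is almost surely at most $1-c(1-\sqrt c)^2+o(1)$, and is therefore inconsistent.

### B. Splitting the sample

Independence can be restored by keeping $x_i$ for $i$ in a fixed set and $y_i$ for $i$ outside it. Take $x\sim\mathcal N(0,L^2I_p)$, and either $y=x$ or $y=(1+1/L)x$. Both models satisfy Assumption 1, with $D_W=0$ and $D_W=p$ respectively.

As $L\to\infty$, the total variation distance between the two laws of the retained data tends to zero. Every estimator based on such a split therefore has worst-case error at least $\frac12$ per dimension, for every $n$. This is the error of the constant guess.

## V. Concluding Remarks

For paired Gaussian data, the two questions closing [1] are linked. Conditioning has no effect on the minimax rate when $c<1$, whereas for $c>1$ it can force an error of exactly $\frac12(1-1/c)$. The example in Theorem 1 uses covariances much larger than $\mathrm{Cov}(x-y)$. It does not rule out consistency for $c>1$ under the bounded spectra of [1], where moment methods such as [13] are available.

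Two points remain open. The proofs do not give the order of $\mathcal R(p,p)$, nor the speed of convergence in Theorem 3. They also rely on Gaussianity, whereas the consistency result of [1] allows non-Gaussian entries with finite fourth moments.
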